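# On the Non-Contractivity of Geodesic Stochastic Interpolation in Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, the stochastic interpolation flow from a Gaussian to a strongly log-concave distribution obeys the Lipschitz bound of Caffarelli's theorem. Daniels proposed extending this result to Riemannian manifolds by joining independent endpoints with geodesics. We show that in hyperbolic space the extension fails with every constant. In each dimension $d\ge2$, we give a smooth strongly log-concave target for which the flow map from a Riemannian Gaussian is not Lipschitz, although a Lipschitz transport map exists. For $d\ge3$, the flow map between two standard Gaussians whose centers are one unit apart has Lipschitz constant at least of order $e^{d/2}$, although these measures differ by an isometry. Finally, for every base with a bounded, continuous, positive density and finite first moment, the Lipschitz constant is unbounded over the translates of a fixed Gaussian target.

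## 1. Introduction

Stochastic interpolation, also called flow matching or rectified flow [1, 15, 16], builds a transport map from random paths between two distributions. The velocities of the paths through each point are averaged, and the resulting field is integrated. On a Riemannian manifold the standard choice of path is a geodesic [6].

We study this construction on the hyperbolic space $\mathbb H^d$ of curvature $-1$, with $d\ge2$. Fix an origin $o$, and write $|x|=\operatorname{dist}(o,x)$ and $n=d-1$. We identify measures with their densities relative to Riemannian volume.

**Definition 1 (Geodesic stochastic interpolation).** Let $X_0\sim\mu_0$ and $X_1\sim\mu_1$ be independent, with finite first moments. Let $(X_t)_{t\in[0,1]}$ be the constant speed geodesic joining them, and set
$$\mu_t=\mathsf{Law}(X_t),\qquad v_t(x)=\mathbb E[\dot X_t\mid X_t=x].$$
A *flow* is a jointly measurable family $(f_t)_{t\in[0,1]}$ such that $(f_t)_\#\mu_0=\mu_t$ and, for $\mu_0$-almost every $x$, the path $t\mapsto f_t(x)$ is an absolutely continuous integral curve of $v$ starting at $x$. We write $L(\mu_0,\mu_1)$ for the infimum of the Lipschitz constant of $f_1$ over all flows, with $\inf\emptyset=\infty$.

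In Theorems 3 and 4 below, the flow exists, is unique up to null sets, and consists of $C^1$ diffeomorphisms. Reparametrizing time does not change $f_1$, so the choice of schedule plays no role.

A density $e^{-V}$ is *$\kappa$-log-concave* if the Riemannian Hessian of $V$ is at least $\kappa$ times the metric. The Euclidean result that we would like to extend is the following.

**Proposition 2 (Daniels [8]; see also [7, 14]).** *On $\mathbb R^d$, let $\mu_0=\mathcal N(0,\eta^{-1}I_d)$ and let $\mu_1$ be smooth and $\kappa$-log-concave, with $\kappa>0$. The flow map of straight line interpolation is $\sqrt{\eta/\kappa}$-Lipschitz.*

This is Caffarelli's constant for optimal transport [4]. Daniels [8, Section 5] proposes a Riemannian generalization, noting that geodesic interpolation and the Brascamp–Lieb inequality are both available on manifolds. Hyperbolic space is a natural first case. Geodesics are unique, and the *Gaussians*
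$$\gamma_{y,\kappa}(x)\propto\exp\left(-\tfrac\kappa2\operatorname{dist}(x,y)^2\right)$$
are $\kappa$-log-concave. One might expect curvature only to worsen the constant. We show that no constant works.

Fix a unit vector $\omega$ at $o$, let $\theta(x)$ be the angle at $o$ between $x$ and $\omega$, and put
$$b(x)=-\log\big(\cosh|x|-\sinh|x|\cos\theta(x)\big).$$
This is the negative of a Busemann function, so it is smooth, concave and $1$-Lipschitz. It is the analogue of the linear function $\langle x,\omega\rangle$. In Euclidean space, the exponential tilt in the next theorem would merely translate the target.

**Theorem 3.** *Let $d\ge2$, $\kappa\ge\eta>0$ and $\delta>0$. Let $\mu_0=\gamma_{o,\eta}$, and let $\mu_1\propto e^{\delta b}\gamma_{o,\kappa}$, which is $\kappa$-log-concave. Then:*

1. *The flow map is not Lipschitz. More precisely,*
$$\liminf_{R\to\infty}\frac1R\log\sup_{|x|\le R}\|Df_1(x)\|_{\rm op}\ \ge\ \sqrt{\frac\eta\kappa}-\sqrt{\frac{\eta}{\eta+\kappa}}>0.$$
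2. *Some Lipschitz map pushes $\mu_0$ forward to $\mu_1$.*

By rescaling the metric, non-Lipschitz examples exist for every constant negative curvature, however small. The flow also behaves badly when the target is an exact copy of the base.

**Theorem 4.** *For $d\ge3$, $\kappa>0$ and every $y\in\mathbb H^d$,*
$$L(\gamma_{o,\kappa},\gamma_{y,\kappa})^2\ \ge\ \frac{2|y|}{\pi}\,\sinh\frac{d-2}{\kappa}.$$

For $\kappa=|y|=1$, this gives a Lipschitz constant at least of order $e^{d/2}$. The corresponding Euclidean flow map is a translation.

The potential of a hyperbolic Gaussian has unbounded Hessian, so one might hope that another base would do better. In Section 4 we rule this out. Theorem 6 shows that
$$\sup_y L(\mu_0,\gamma_{y,\kappa})=\infty$$
for every $\kappa>0$ and every bounded, continuous, positive density $\mu_0$ with finite first moment. This includes $\mu_0\propto(\cosh|x|)^{-\eta}$ with $\eta>d-1$, whose potential has Hessian between $0$ and $\eta$ and so satisfies Caffarelli's hypothesis.

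The proofs use the hyperboloid model $\{(x^0,\bar x):(x^0)^2-\|\bar x\|^2=1,\ x^0>0\}$, with $o=(1,0)$. Define the linear coordinates
$$A=x^0-\langle\bar x,\omega\rangle,\qquad A'=x^0+\langle\bar x,\omega\rangle,\qquad U=\operatorname{proj}_{\omega^\perp}\bar x.$$
Then $AA'=1+\|U\|^2$, and
$$A=e^{-b}=e^{-|x|}\cos^2(\theta/2)+e^{|x|}\sin^2(\theta/2).\tag{1}$$
The reflection $\tau_T(A,U,A')=(e^{-T}A',U,e^TA)$ is an isometry exchanging $o$ and $\exp_o(T\omega)$. If $\ell=\operatorname{dist}(X_0,X_1)$, then
$$X_t=\frac{\sinh((1-t)\ell)}{\sinh\ell}X_0+\frac{\sinh(t\ell)}{\sinh\ell}X_1.\tag{2}$$

Finally, $(X_t,\dot X_t)$ has the following density relative to Liouville measure on the tangent bundle:
$$F_{t,x}(\xi)=\mu_0\big(\exp_x(-t\xi)\big)\,\mu_1\big(\exp_x((1-t)\xi)\big)\left(\frac{\sinh\|\xi\|}{\|\xi\|}\right)^n.\tag{3}$$
At $t=0$ this is the change of variables $X_1=\exp_{X_0}\xi$. The general case follows because the geodesic flow preserves Liouville measure and $\|\xi\|$. Thus $v_t(x)$ is the mean of the probability density proportional to $F_{t,x}$.

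We will deduce from (3) that distant particles first move inward and then outward. For Theorem 3, we show that they are pushed sideways near the turning point, and that the outward motion magnifies this push exponentially. For Theorem 4, we use the fact that the flow cannot move the sphere at infinity.

## 2. Related Work

### 2.1 Dynamical Sampling on Manifolds

Definition 1 is the Riemannian flow matching of Chen and Lipman [6] with the independent coupling. Durmus, Noble and Pellerin [10] use geodesic interpolants for training-free sampling. Guan, Balasubramanian and Ma [13] prove total variation bounds for discretized Riemannian flow matching. On Hadamard manifolds they assume moment bounds on the derivatives of $v_t$, which they verify for positive definite matrices under early stopping and an exponential moment condition. Our lower bounds concern global Lipschitz constants and are compatible with such averaged estimates.

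### 2.2 Lipschitz Transport

Kim and Milman [14] obtained a contraction theorem by reversing the heat flow. Euclidean Lipschitz bounds for interpolation flows appear in [7, 8, 12, 19]. On manifolds, Fathi, Mikulincer and Shenfeld [11] and López-Rivera [17] bound the heat flow map for log-Lipschitz perturbations under curvature assumptions. That map is built from a diffusion and differs from the one studied here.

The closest negative results are those of Aryan [2] and of Dudarov and Mikulincer [9]. They construct weighted manifolds satisfying curvature-dimension conditions that admit no contracting, respectively no Lipschitz, transport from a Euclidean Gaussian. Their obstructions apply to all maps. In Theorems 3 and 4 the manifold is a space form and Lipschitz transport is possible, so the obstruction lies in the interpolation. We know of no earlier lower bounds of this kind.

Several of our tools are classical. The reflection argument for Theorem 3 is a form of two-point symmetrization. Theorem 4 uses the exponential contraction of projection onto a geodesic, familiar from the stability of quasi-geodesics [3]. The triangular limit in Section 4 resembles the convergence of anisotropic optimal transport to the Knothe–Rosenblatt map [5]. Appendix B uses a Knothe–Rosenblatt map in polar coordinates.

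## 3. Proofs of Theorems 3 and 4

Throughout this section, $\mu_i=e^{-V_i}$ with $V_i$ smooth, and for some $\kappa_0,\kappa_1>0$,
$$V_i(x)=\tfrac{\kappa_i}2|x|^2+O(1+|x|),\qquad\|\nabla V_i(x)\|=O(1+|x|).\tag{4}$$
Both theorems satisfy (4). Constants $C,c>0$ may depend on $d,\mu_0,\mu_1$. Set
$$\sigma_t^2=\frac{(1-t)^2}{\kappa_0}+\frac{t^2}{\kappa_1},\qquad a_0=\frac{1-t}{\kappa_0\sigma_t^2},\qquad a_1=\frac t{\kappa_1\sigma_t^2}.$$
Direct calculation gives
$$\frac{1-a_0}t=\frac{a_1-1}{1-t}=a_1-a_0=\frac{\dot\sigma_t}{\sigma_t}.\tag{5}$$
The minimum of $\sigma_t/\sigma_0$ is $m=\sqrt{\kappa_0/(\kappa_0+\kappa_1)}$. It is attained at $t_*=\kappa_1/(\kappa_0+\kappa_1)$, where $a_0=a_1=1$.

**Lemma 5.** *Under (4), the field $v$ is $C^1$ and generates a flow of $C^1$ diffeomorphisms. For $i=0,1$,*
$$\mathbb E\big[(|X_i|-a_i|x|)^2\mid X_t=x\big]\le C(1+|x|).\tag{6}$$
*As $|x|\to\infty$, uniformly in $t\in[0,1]$,*
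$$|f_t(x)|=\big(\sigma_t/\sigma_0+o(1)\big)|x|,\qquad\angle_o(x,f_t(x))\le e^{-(m-o(1))|x|}.\tag{7}$$

*Proof.* Fix $(t,x)$ and write $r=|x|$. For $\xi\in T_x\mathbb H^d$, let $r_0,r_1$ be the distances from $o$ to the two endpoints in (3), and put $Q=\sum_i\kappa_i(r_i-a_ir)^2$. Convexity of distance gives $r\le(1-t)r_0+tr_1$, so
$$\kappa_0r_0^2+\kappa_1r_1^2=Q+\frac{2r((1-t)r_0+tr_1)-r^2}{\sigma_t^2}\ge Q+\frac{r^2}{\sigma_t^2}.$$
Also $\|\xi\|\le r_0+r_1\le C(r+\sqrt Q)$. By (3) and (4),
$$e^{Q/4}F_{t,x}(\xi)\le\exp\left(-\frac{r^2}{2\sigma_t^2}+C(1+r)-\|\xi\|\right).$$

For a lower bound, take the radial vector $\xi_*=(a_1-a_0)r\,\partial_r$, which has $r_i=a_ir$ by (5). The differential of $\exp_x$ at $\xi$ has norm at most $e^{\|\xi\|}$. On a ball of radius $e^{-C(1+r)}$ about $\xi_*$, both endpoints therefore move by at most one. Hence
$$\int F_{t,x}(\xi)\,d\xi\ge\exp\left(-\frac{r^2}{2\sigma_t^2}-C(1+r)\right).$$
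It follows that $\mathbb E[e^{Q/4}\mid X_t=x]\le e^{C(1+r)}$. Jensen's inequality gives (6), and consequently
$$\|v_t(x)\|\le C(1+|x|).\tag{8}$$

Locally in $x$, the function $F_{t,x}(\xi)$ and its first derivatives in $(t,x)$ are bounded by $Ce^{-c\|\xi\|^2}$. Thus $\mu_t$ and $v_t$ are $C^1$ in $(t,x)$. By (8), integral curves exist on all of $[0,1]$ in both time directions. The continuity equation, obtained by differentiating $\mathbb E\varphi(X_t)$ for test functions $\varphi$, gives $(f_t)_\#\mu_0=\mu_t$.

Convexity of distance also gives
$$\frac{r-r_0}t\le\langle\xi,\partial_r\rangle\le\frac{r_1-r}{1-t}.$$
By (5), (6) and (8), for $r\ge1$,
$$\left|\frac{\langle v_t(x),\partial_r\rangle}r-\frac{\dot\sigma_t}{\sigma_t}\right|\le C\min\left(1,\frac{1}{t(1-t)\sqrt r}\right).$$
Grönwall's inequality and (8) give $|f_t(x)|\ge c|x|$ for large $|x|$. The integral of the last error along a trajectory therefore tends to zero, which proves the first part of (7). The second follows because the angular speed at $f_t(x)$ is at most $\|v_t\|/\sinh|f_t(x)|$. ∎

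*Proof of Theorem 3.* Part 2 is proved in Appendix B. For part 1, apply Lemma 5 with $\kappa_0=\eta$ and $\kappa_1=\kappa$.

**The angular velocity has a sign.** Suppose that $x\ne o$ and $\theta=\theta(x)\in(0,\pi)$. Let $N$ be the unit vector at $x$ in the direction of increasing $\theta$. The linear function $A$ satisfies $A(N)=\sin\theta$. Reflection in $N^\perp$ is an isometry fixing both $o$ and $x$.

Write $\xi_N=\langle\xi,N\rangle$ and $x_1=\exp_x((1-t)\xi)$, and let $\tilde\xi,\tilde x_1$ be the reflected vector and point. Then
$$A(x_1)-A(\tilde x_1)=2\xi_N\sin\theta\,\frac{\sinh((1-t)\|\xi\|)}{\|\xi\|},\qquad\frac{F_{t,x}(\xi)}{F_{t,x}(\tilde\xi)}=\left(\frac{A(\tilde x_1)}{A(x_1)}\right)^\delta.$$
Put $\Delta=|b(x_1)-b(\tilde x_1)|$. Pairing $\xi$ with $\tilde\xi$ gives
$$\langle v_t(x),N\rangle=-\mathbb E\big[\,|\xi_N|\tanh(\delta\Delta/2)\mid X_t=x\big]\le0.\tag{9}$$
Since $b$ is $1$-Lipschitz, both $A(x_1)$ and $A(\tilde x_1)$ are at most $A(x)e^{\|\xi\|}$. Hence
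$$\Delta\ge2(1-t)|\xi_N|e^{-\|\xi\|}\frac{\sin\theta}{A(x)}.\tag{10}$$

**The push at the turning point.** Fix $\varepsilon\in(0,m)$. Start a trajectory at a point $x_R$ of radius $R$ and angle $\theta_R=e^{-(m-\varepsilon)R}$. By (7) and (9), for large $R$ its angle is nonincreasing and stays in $[\theta_R/2,\theta_R]$.

Let $t\in[t_*,t_*+1/R]$ and $x=f_t(x_R)$. Then $r=|x|=(m+o(1))R$, and (1) gives
$$\frac{\sin\theta(x)}{A(x)}\ge e^{-(\varepsilon+o(1))R}.\tag{11}$$
Here $a_i=1+O(1/R)$. By (6), with conditional probability at least $1/2$, both $r_0$ and $r_1$ are at most $r+C\sqrt R$. The zeroth coordinate of (2) gives
$$\cosh r\le e^{-t\|\xi\|}\cosh r_0+e^{-(1-t)\|\xi\|}\cosh r_1.$$
Since $t$ is bounded away from $0$ and $1$, this event forces $\|\xi\|\le C_1\sqrt R$.

On the ball $\|\xi\|\le C_1\sqrt R+1$, (3) and (4) show that $\log F_{t,x}$ is $K$-Lipschitz, with $K=e^{C\sqrt R}$. Consider
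$$E=\{\|\xi\|\le C_1\sqrt R+1,\ |\xi_N|\ge1/(2K)\}.$$
Translation by $N/K$ sends $\{\|\xi\|\le C_1\sqrt R\}\setminus E$ into $E$ and changes the density by a factor of at most $e$. Thus $E$ has conditional probability at least $1/(2+2e)$.

Restricting (9) to $E$ and using (10) and (11), we find
$$-\langle v_t(x),N\rangle\ge e^{-(\varepsilon+o(1))R}.$$
Divide by $\sinh r$ and integrate over $[t_*,t_*+1/R]$. By (9), the other times cannot cancel this contribution, so
$$\theta_R-\theta(f_1(x_R))\ge e^{-(m+\varepsilon+o(1))R}.\tag{12}$$

**Magnification.** Let $x_R'$ lie on the ray from $o$ through $x_R$, at radius $R'=(1+2\varepsilon/m)R$. By (7), its angle changes by at most $e^{-(m+2\varepsilon-o(1))R}$, which is negligible compared with (12).

The image of the segment $[x_R,x_R']$ therefore sweeps an angle of at least $e^{-(m+\varepsilon+o(1))R}$. By (7) it stays at radius at least $(\sqrt{\eta/\kappa}-o(1))R$, so its length is at least
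$$\exp\big((\sqrt{\eta/\kappa}-m-\varepsilon-o(1))R\big).$$
The segment has length $O(R)$ and lies in the ball of radius $R'$. Letting $R\to\infty$ and then $\varepsilon\to0$ proves part 1. ∎

*Proof of Theorem 4.* Write $y=\exp_o(T\omega)$ with $T=|y|$, and suppose that $f=f_1$ is $L$-Lipschitz. We use coordinates about the geodesic $s\mapsto\exp_o(s\omega)$. Let $h$ be the distance to this axis and $s$ the position of the projection onto it. Then
$$\sinh h=\sinh|x|\sin\theta,\qquad\tanh s=\tanh|x|\cos\theta,\qquad\|\nabla s\|=\frac1{\cosh h}.\tag{13}$$

The reflection $\tau_T$ exchanges $\mu_0$ and $\mu_1$, so $(\tau_TX_{1-t})$ has the same law as $(X_t)$. Reflecting and reversing an integral curve of $v$ therefore gives another integral curve. Hence $f^{-1}=\tau_Tf\tau_T$, and $f^{-1}$ is also $L$-Lipschitz.

The map $f$ commutes with rotations about the axis. Since $d\ge3$, for each $x$ there is an infinitesimal rotation $W$ with $\|W\|\le\sinh h$ everywhere and equality at $x$. From $Df(x)W(x)=W(f(x))$ and the bound on $f^{-1}$, we obtain
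$$\sinh h(x)\le L\sinh h(f(x)).$$
Along a ray $h\mapsto x_h$ perpendicular to the axis, it follows that
$$\left|\frac d{dh}s(f(x_h))\right|\le\frac L{\cosh h(f(x_h))}\le\frac{L^2}{\sinh h}.$$
The coordinate $s(x_h)$ is constant. By (7) and (13), $s(f(x_h))$ converges to this constant as $h\to\infty$. Therefore, for $x$ off the axis,
$$|s(f(x))-s(x)|\le L^2\int_{h(x)}^\infty\frac{dh}{\sinh h}\le\frac{L^2}{\sinh h(x)}.$$
The mean of $s$ is $0$ under $\mu_0$ and $T$ under $\mu_1$. Since radius and angle are independent under $\mu_0$,
$$T\le L^2\ \mathbb E_{\mu_0}\!\left[\frac1{\sin\theta}\right]\mathbb E_{\mu_0}\!\left[\frac1{\sinh|x|}\right].$$

The first expectation is $\int_0^\pi\sin^{d-3}\theta\,d\theta\big/\int_0^\pi\sin^{d-2}\theta\,d\theta$. It equals $\pi/2$ for $d=3$ and is nonincreasing in $d$ by Cauchy–Schwarz.

The second equals $1/\mathbb E\sinh\rho$, where $\rho>0$ has density proportional to $e^{-\kappa\rho^2/2}\sinh^{d-2}\rho$. Integration by parts gives $\kappa\,\mathbb E\rho=(d-2)\,\mathbb E\coth\rho\ge d-2$. By Jensen's inequality, $\mathbb E\sinh\rho\ge\sinh((d-2)/\kappa)$, and the theorem follows. ∎

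## 4. Non-Gaussian Base Distributions

We now drop all assumptions of symmetry, convexity and Gaussian decay on the base.

**Theorem 6.** *Let $d\ge2$ and $\kappa>0$. If $\mu_0$ has a bounded, continuous, positive density and finite first moment, then*
$$\sup_\omega\ \liminf_{T\to\infty}L\big(\mu_0,\gamma_{\exp_o(T\omega),\kappa}\big)=\infty.$$
*In particular, if $\mu_0$ is also rotationally symmetric about $o$, then $L(\mu_0,\gamma_{y,\kappa})\to\infty$ as $|y|\to\infty$.*

The idea is that the flow sends the part of the base nearest to a distant target onto the part of the target farthest from the base. The first part resembles a horoball, and the second resembles the complement of one. For a suitable direction, the same mass occupies much more volume in the second.

Write $\gamma=\gamma_{o,\kappa}$. We use the horospherical coordinates $(u,b)\in\mathbb R^n\times\mathbb R$, where $u=U/A$. The volume element is $e^{-nb}du\,db$, and $\exp_o(r\omega)$ has coordinates $(0,r)$.

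To treat both halves of the time interval at once, let $(\mu,\nu)$ be either $(\mu_0,\gamma)$ or $(\gamma,\mu_0)$. Take independent $X\sim\mu$ and $Y\sim\nu$. Put $p(u,b)=\mu(u,b)e^{-nb}$ and, for $0\le t\le1/2$,
$$M_t(u,\beta)=\int p(u,b')\,\mathbb P\big((1-t)b'-t\,b(Y)>\beta\big)\,db'.$$
With $B=(\beta+t\,b(Y))/(1-t)$, we have $M_t=\mathbb E\int_B^\infty p(u,b')\,db'$. Define $p_t$ and $w_t$ by
$$p_t=-\partial_\beta M_t=\frac{\mathbb E\,p(u,B)}{1-t},\qquad p_tw_t=\partial_tM_t=-\frac{\mathbb E[(B+b(Y))\,p(u,B)]}{1-t}.\tag{14}$$
These functions and $M_t$ are finite and jointly continuous, by dominated convergence. Indeed, if $\nu=\gamma$, then $p\le Ce^{-nb}$ and $b(Y)$ has all exponential moments. If $\mu=\gamma$, then $p\le Ce^{-cb^2}$ and $b(Y)$ is integrable.

Since $p_t>0$, each $M_t(u,\cdot)$ decreases strictly from $\int p(u,b')\,db'\in(0,\infty]$ to zero. There is thus a unique continuous function $\Phi_\mu$, strictly increasing in $b$, such that
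$$M_{1/2}\big(u,\Phi_\mu(u,b)\big)=M_0(u,b).\tag{15}$$

**Lemma 7.** *For a sequence $T\to\infty$, let $(X_t)$ be the geodesic from $X$ to $\tau_TY$. Let $(Z_t)$ be a random absolutely continuous integral curve of its velocity field, with $\mathsf{Law}(Z_t)=\mathsf{Law}(X_t)$ for all $t$. Then*
$$b(Z_{1/2})-T/2-\Phi_\mu(Z_0)\longrightarrow0\quad\text{in probability}.$$

*Proof.* **Geodesics.** The length $\ell=\operatorname{dist}(X,\tau_TY)$ satisfies
$$2\cosh\ell=e^TA(X)A(Y)+e^{-T}A'(X)A'(Y)-2\langle U(X),U(Y)\rangle.$$
Thus $\ell-T\to H:=-b(X)-b(Y)$. For $t<1/2$, formula (2) gives $e^{t\ell}A(X_t)\to A(X)$ and $e^{t\ell}U(X_t)\to U(X)$. In the moving coordinates $\pi_t(x)=(u(x),b(x)-tT)$, this means
$$\pi_t(X_t)\longrightarrow\big(u(X),\ (1-t)b(X)-t\,b(Y)\big).\tag{16}$$
The same formulas show that the convergence holds locally uniformly, together with first derivatives in $(t,X,Y)$. In particular, $H_t^T:=\partial_tb(X_t)-T\to H$.

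Put $S=|X|+|Y|$. Since $b$ is concave and $1$-Lipschitz, and $\ell\le T+S$,
$$T+S\ge\partial_tb(X_t)\ge\frac{b(X_1)-b(X_t)}{1-t}\ge\frac{T-S-t(T+S)}{1-t}.$$
Consequently,
$$|H_t^T|\le3S\qquad(0\le t\le1/2).\tag{17}$$

**Conditional velocities.** Fix $t\in(0,1/2)$. Let $p_t^T$ be the density of $\pi_t(X_t)$, and let $w_t^T$ be the conditional mean of $H_t^T$ given $\pi_t(X_t)$.

The map $(X,Y)\mapsto(\pi_t(X_t),Y)$ is a diffeomorphism, because $X\mapsto X_t$ is a dilation in normal coordinates at $\tau_TY$. By (16), these maps converge locally in $C^1$ to a diffeomorphism. The densities of the images of the measures $\mu\otimes\nu$ and $H_t^T\,\mu\otimes\nu$ therefore converge pointwise. Their $L^1$ norms converge by (17), so Scheffé's lemma gives convergence in $L^1$.

Integrating out $Y$ and comparing with (14), we get $p_t^T\to p_t$ and $p_t^Tw_t^T\to p_tw_t$ in $L^1$. Hence
$$(w_t^T-w_t)(\pi_t(Z_t))\longrightarrow0\quad\text{in probability}.\tag{18}$$

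**Trajectories.** The function $\beta(t)=b(Z_t)-tT$ satisfies $\dot\beta=w_t^T(\pi_t(Z_t))$. By (17), these derivatives are uniformly integrable over $T$ and $t\le1/2$. In particular, $\sup_{t\le1/2}|\beta(t)|$ is tight.

Each coordinate $u_j=U_j/A$ is monotone along geodesics, being a ratio of two solutions of $g''=\ell^2g$. For $\varphi=\arctan u_j$ and $t<1/2$, Jensen's inequality and (16) give
$$\mathbb E|\varphi(Z_t)-\varphi(Z_0)|\le\int_0^t\mathbb E|\partial_s\varphi(X_s)|\,ds=\mathbb E|\varphi(X_t)-\varphi(X_0)|\longrightarrow0.$$
Thus $u(Z_t)-u(Z_0)\to0$ in probability.

Finally, (14) gives
$$\frac d{dt}M_t\big(u(Z_0),\beta(t)\big)=p_t\big(u(Z_0),\beta(t)\big)\Big[w_t\big(u(Z_0),\beta(t)\big)-w_t^T(\pi_t(Z_t))\Big].$$
For each $t\in(0,1/2)$, the right side tends to zero in probability, by (18) and continuity of $w_t$. It is uniformly integrable on the event that $\|u(Z_0)\|$ and $\sup|\beta|$ are at most a fixed constant. Integrating in $t$ and using tightness yields
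$$M_{1/2}\big(u(Z_0),\beta(1/2)\big)-M_0\big(u(Z_0),b(Z_0)\big)\longrightarrow0$$
in probability. Since $p_{1/2}$ is bounded below on compact sets, (15) completes the proof. ∎

*Proof of Theorem 6.* Suppose that the lower limit in the statement is less than $L<\infty$ for every $\omega$. From now on, $X\sim\mu_0$ and $Y\sim\gamma$ are independent. Put
$$b_1=-b(Y),\qquad\phi_\lambda(r)=\mathbb P(r+b_1>\lambda),\qquad z_\omega(\lambda)=\mathbb P(b(X)+b_1>\lambda).$$
The law of $b_1$ has full support and Gaussian tails, and it does not depend on $\omega$. The pair $(u(Y),b_1)$ has density $q(u,a)=\gamma(u,-a)e^{na}$.

**Matching the two halves.** Fix $\omega$, and take a sequence $T\to\infty$ with flows whose endpoint maps are $L$-Lipschitz. The map $g_T=\tau_Tf_1$ pushes $\mu_0$ to $\gamma$. Comparing the masses of small balls gives
$$\mu_0(x)\le L^d\gamma(g_T(x)).\tag{19}$$

Apply Lemma 7 to $f_t(X)$, and then, with the two measures exchanged, to $\tau_Tf_{1-t}(X)$. The two midpoints are related by the identity
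$$b(x)+b(\tau_Tx)-T=-\log(1+\|U(x)\|^2).$$
By (2), $U(X_{1/2})=(U(X)+U(Y))/(2\cosh(\ell/2))\to0$, and $f_{1/2}(X)$ has the law of $X_{1/2}$. Adding the two conclusions of the lemma therefore gives
$$\Phi_{\mu_0}(X)+\Phi_\gamma(g_T(X))\longrightarrow0\quad\text{in probability}.\tag{20}$$

**A density bound along every ray.** Fix $\lambda$, and write $z=z_\omega(\lambda)$ and $\Lambda=1+\log(1/z)$. Taking complements in (15), the inequality $2\Phi_\gamma(u,-a)<-\lambda$ reads
$$\int_a^\infty q(u,a')\,da'<\int\psi(a')q(u,a')\,da',\qquad\psi(a')=\mathbb P(b(X)+a'>\lambda).$$
Here $\psi$ is nondecreasing and $\mathbb E\psi(b_1)=z$. Lemma 8 in Appendix A shows that $\gamma\le Cz/\Lambda$ at every such point.

By (19) and (20), it follows that
$$\mu_0\le CL^dz/\Lambda\qquad\text{on }\{2\Phi_{\mu_0}>\lambda\}.\tag{21}$$
Indeed, the set where this fails does not depend on $T$, so (20) forces it to be $\mu_0$-null. It is also open, hence empty.

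On the line $u=0$, the set in (21) is a half-line $b>r_*$, where $\int_{r_*}^\infty p(0,b)\,db=\int\phi_\lambda(b)p(0,b)\,db$ and $p=\mu_0e^{-nb}$. Since $\phi_\lambda\le1$, for every $s$ we have
$$\int_s^\infty\phi_\lambda(b)p(0,b)\,db\le\int_{\max(s,r_*)}^\infty p(0,b)\,db\le CL^de^{-ns}\frac z\Lambda.$$
Therefore, with $C$ independent of $\omega$, $\lambda$ and $s$,
$$\int_s^{s+1}\phi_\lambda(r)\,\mu_0(\exp_o(r\omega))\,dr\le CL^d\frac z\Lambda.\tag{22}$$

**Choosing the ray.** Lemma 9 in Appendix A gives constants $C,k_0$ and arbitrarily large $\lambda$, each with a direction $\omega$, such that
$$z\le C\int_0^{\lambda+k_0}\phi_\lambda(r)\,\mu_0(\exp_o(r\omega))\,dr.$$
Since $\mu_0$ is bounded and $b_1$ has Gaussian tails, the range $r\le\lambda-K\sqrt\Lambda$ contributes at most $Cz^2$ for a sufficiently large constant $K$. The remaining range is covered by $O(\sqrt\Lambda)$ unit intervals, to which (22) applies. Dividing by $z$ gives
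$$1\le Cz+CL^d\Lambda^{-1/2}.$$
But $z\le\mathbb P(|X|+b_1>\lambda)\to0$ as $\lambda\to\infty$, a contradiction. ∎

## 5. Discussion

These results exclude a general Riemannian version of Proposition 2 for geodesic interpolation, even with a constant depending on curvature, dimension and the base. Replacing log-concavity by the Bakry–Émery condition does not help. Theorems 3 and 6 allow $\kappa>d-1$, where $\operatorname{Ric}+\nabla^2V_1$ is uniformly positive.

Theorem 4 also restricts other choices of interpolant. Its proof applies to any $C^1$ velocity field that transports the two Gaussians, respects the rotation and time reversal symmetries used there, and grows at most linearly as in (8). Linear growth alone forces the flow to fix the sphere at infinity, which is all that the proof needs from (7). Euclidean isometries are generated by fields of at most linear growth, whereas hyperbolic isometries require fields of exponential growth.

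We have not proved matching upper bounds, and we do not know whether the constant in Theorem 4 is finite. Theorems 3 and 6 use points of small probability, so they leave room for Lipschitz bounds outside an exceptional set. Positive curvature and dependent couplings also remain to be understood.

## Appendix A. Additional Lemmas

We keep the notation from the proof of Theorem 6.

**Lemma 8.** *Let $\psi:\mathbb R\to[0,1]$ be nondecreasing, with $z=\mathbb E\psi(b_1)>0$, and put $\Lambda=1+\log(1/z)$. If*
$$\int_a^\infty q(u,a')\,da'\le\int\psi(a')q(u,a')\,da',$$
*then $\gamma(u,-a)\le Cz/\Lambda$, where $C$ depends only on $d$ and $\kappa$.*

*Proof.* Put $W=1+\|u\|^2$. The radius $r$ of the point $(u,-a')$ satisfies
$$2\cosh r=e^{-a'}+e^{a'}W.\tag{23}$$
We first show that
$$\int\psi(a')q(u,a')\,da'\le Cz\Lambda^nW^{-n}.\tag{24}$$

For $a'\ge0$, the ratio $\cosh r/\cosh a'$ lies between $1+\|u\|^2/2$ and $1+\|u\|^2$. Thus
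$$a'+\log(1+\|u\|^2/2)\le r\le a'+2\|u\|.$$
The lower bound gives $q(u,a')\le CW^{-n}q(0,a')$. Using the upper bound on $\|u\|\le1/(1+a')$ shows that the density of $b_1$ at $a'$ is at least $c(1+a')^{-n}q(0,a')$. So the range $a'\ge0$ contributes at most
$$CW^{-n}\,\mathbb E\big[\psi(b_1)(1+|b_1|)^n\big]\le CW^{-n}z\Lambda^n.$$
For the last inequality, split at $|b_1|=\Lambda$ and use $\mathbb E[(1+|b_1|)^ne^{|b_1|}]<\infty$.

For $a'<0$, monotonicity gives $\psi(a')\le z/\mathbb P(b_1>0)$. By (23) and $r\ge|a'|$,
$$q(u,a')\le CW^{-n}e^{-\kappa r^2/2}\cosh^nr\le CW^{-n}e^{-|a'|}.$$
This proves (24).

For fixed $u$, the radius is smallest at $a'=-\frac12\log W$. We may assume that $a$ is at least this value, since raising $a$ to it preserves the hypothesis and increases $\gamma(u,-a)$. Let $r$ now be the radius of $(u,-a)$. Then (23) gives $e^aW\ge\cosh r$. The radius is $1$-Lipschitz in $a'$, so integration over $[a,a+1/(1+r)]$ yields
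$$\int_a^\infty q(u,a')\,da'\ge\frac{c\,\gamma(u,-a)e^{na}}{1+r}\ge c\,\gamma(u,-a)W^{-n}e^{r/2}.$$
Together with (24), this gives
$$\gamma(u,-a)\le Cz\Lambda^ne^{-r/2}.$$
If $r\ge2(n+1)\log\Lambda$, we are done. Otherwise this inequality implies $e^{-2\kappa(n+1)^2\log^2\Lambda}\le Ce^{-\Lambda}\Lambda^n$. Then $\Lambda$ is bounded in terms of $d$ and $\kappa$, and the conclusion follows by enlarging $C$. ∎

**Lemma 9.** *There are constants $C,k_0$ and arbitrarily large $\lambda$ for which some direction $\omega$ satisfies*
$$z_\omega(\lambda)\le C\int_0^{\lambda+k_0}\phi_\lambda(r)\,\mu_0(\exp_o(r\omega))\,dr.$$

*Proof.* Since the law of $b_1$ does not depend on $\omega$, we use one copy of it, independent of $X$, for all directions. Let $R=|X|$ and
$$G(\lambda)=\mathbb E[e^{-nR};\,R+b_1>\lambda].$$
The function $e^{n\lambda}G(\lambda)$ is positive and continuous. It tends to zero as $\lambda\to\infty$, being at most $\mathbb E[e^{nb_1};R+b_1>\lambda]$. Maximizing it on half-lines gives arbitrarily large $\lambda$ such that
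$$G(\lambda+k)\le e^{-nk}G(\lambda)\qquad\text{for all }k\ge0.\tag{25}$$

By (1), $b(X)>s$ requires $R>s$ and $\sin(\theta/2)\le e^{-(R+s)/2}$. For a uniformly random $\omega$, the latter condition has probability at most $Ce^{-n(R+s)/2}$. Writing $d\omega$ for uniform probability measure, we obtain
$$\begin{aligned}\int z_\omega(\lambda)\,d\omega&\le C\,\mathbb E\big[e^{-nR}e^{n(R+b_1-\lambda)/2};\,R+b_1>\lambda\big]\\&\le C\sum_{k\ge0}e^{nk/2}G(\lambda+k)\le CG(\lambda).\end{aligned}$$

By (25), we also have $\mathbb P(b_1>0)\,\mathbb E[e^{-nR};R>\lambda+k]\le e^{-nk}G(\lambda)$. Choose $k_0$ with $e^{-nk_0}\le\mathbb P(b_1>0)/2$. In polar coordinates,
$$G(\lambda)\le2\,\mathbb E[e^{-nR}\phi_\lambda(R);R\le\lambda+k_0]\le C\int\!\!\int_0^{\lambda+k_0}\phi_\lambda(r)\,\mu_0(\exp_o(r\omega))\,dr\,d\omega.$$
The required inequality thus holds on average over $\omega$, and hence for some $\omega$. ∎

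## Appendix B. A Lipschitz transport map for the endpoints of Theorem 3

Use polar coordinates $(r,\zeta)\in(0,\infty)\times\mathbb S^n$, with metric $dr^2+\sinh^2r\,d\zeta^2$. The angular marginal of $\mu_1$ is smooth and positive, since each angular derivative of $e^{\delta b}$ grows at most exponentially in $r$. Moser's theorem [18] states that any two smooth positive probability densities on a closed connected oriented manifold are related by a diffeomorphism. Let $\Theta$ be such a diffeomorphism from the uniform measure to this marginal.

Let $g(r,\zeta)$ be the conditional density of the radius under $\mu_1$, and let $g_0(r)$ be the density of the radius under $\mu_0$. Define $\rho=\rho(R,\zeta)$ by
$$\int_\rho^\infty g(r,\zeta)\,dr=\int_R^\infty g_0(r)\,dr.$$
The map $\Psi(R,\zeta)=(\rho(R,\Theta\zeta),\Theta\zeta)$ pushes $\mu_0$ to $\mu_1$. We bound its differential, with all estimates uniform in $\zeta$.

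Since $b$ is $1$-Lipschitz,
$$-\partial_r\log g=\kappa r-n\coth r+O(1),\qquad\|\nabla_\zeta\log g\|\le Ce^r.$$
For bounded $r$, we have $g\asymp r^n$. For $r$ bounded away from zero,
$$-\log g=\tfrac\kappa2r^2+O(r),\qquad\int_r^\infty g\asymp\frac{g(r,\zeta)}r,\qquad\int_r^\infty e^{r'}g(r',\zeta)\,dr'\le Ce^rg(r,\zeta).$$
The same estimates hold for $g_0$, with $\eta$ in place of $\kappa$. It follows that
$$\rho\asymp R,\qquad\rho=\sqrt{\eta/\kappa}\,R+O(1),\qquad\partial_R\rho=\frac{g_0(R)}{g(\rho,\zeta)}\le C.$$
Since $\kappa\ge\eta$, the first two estimates give $\sinh\rho\le C\sinh R$. Moreover,
$$g(\rho,\zeta)\nabla_\zeta\rho=\int_\rho^\infty\nabla_\zeta g\,dr=-\int_0^\rho\nabla_\zeta g\,dr.$$
Using the first integral for $\rho\ge1$ and the second for $\rho\le1$, we obtain $\|\nabla_\zeta\rho\|\le C\sinh\rho\le C\sinh R$.

Thus every block of $D\Psi$ is bounded in orthonormal polar frames. The map $\Psi$ extends continuously to $o$, so it is globally Lipschitz. This proves part 2 of Theorem 3. ∎
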